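\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\roman{enumi}.}
\newcommand{\HH}{\mathcal H}
\newcommand{\nn}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Valiant and Intrepid Projections onto Noisy Sets:\\
Regularization and Sharp Error Bounds in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
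Projection methods with set enlargements were designed for inaccurate data. We study how accurate their output is. Finitely many closed convex sets with a common point are known up to Hausdorff distance $\delta$. We consider a class of processes with enlargement depth $\beta>\delta$ and a fixed relaxation parameter $\lambda$, which contains the valiant and intrepid projection methods and ART3. Under cyclic control, and with no regularity assumption, the limit of such a process shadows the orbit of relaxed projections onto the exact sets. As $\beta\to0$, with $\delta/\beta$ bounded away from $1$, it converges weakly to the weak limit of that orbit, and in norm exactly when the orbit does. If $\beta$ is proportional to $\delta$ and a free nonnegative variable is adjoined to the problem, then the error is within a constant factor of the local minimax error, which we compute from the exact orbit. For linear equations the class also contains the loping Landweber--Kaczmarz method. With $\beta$ proportional to $\delta$, and no stopping rule, we obtain the optimal order $\delta^{2\mu/(2\mu+1)}$ under H\"older source conditions with $\mu\le1/2$, for cyclic control and, in mean square, for random control. For $\mu>1/2$ and cyclic control there is an additional term $\sqrt{\lambda\delta}$, which for $\lambda\le1$ is attained in the worst case.
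\end{abstract}

\noindent\textbf{Keywords} Convex feasibility problem; valiant projector; intrepid projector; ART3; Goffin's principle; iterative regularization; loping Kaczmarz method

\smallskip
\noindent\textbf{Mathematics Subject Classification} 65K05, 65J20, 90C25, 47J25

\section{Introduction}

In a convex feasibility problem (CFP) one looks for a common point of finitely many closed convex sets, and projection methods look for it by visiting the sets one at a time; see \cite{BB,Ceg}. When the sets come from measurements, they are only approximately right. They may then fail to intersect, or intersect far from the solutions of the exact problem. In image reconstruction this shows up as semi-convergence: the iterates first approach the object and then move away from it \cite{EHNik}.

An old remedy is to enlarge each set by a depth that exceeds the noise level. Goffin \cite{Gof} proposed to combine this with a step that depends on the distance: go to the original set from far away, make a different move near the enlargement, and stay put inside it. For hyperplanes, this principle gave Herman's ART3 \cite{Her} and Censor's automatic relaxation method (ARM) \cite{Cen}. For convex sets in Hilbert space, it gave the intrepid projector of Bauschke, Iorio and Koch \cite{BIK} and the valiant projector of Censor and Mansour \cite{CM}. The review \cite{CZ} places these methods among other approaches to inconsistent problems.

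The convergence theorems of these papers produce some point of the enlarged sets. In an ill-posed problem this says little about accuracy, because the intersection of the enlargements may contain points far from every exact solution, however small the depth. The question behind the whole approach therefore remains. \emph{Is the particular point that the process selects close to an exact solution, and could any other use of the data do substantially better?}

We answer this question for a class of processes that contains all of the above, with the relaxation parameter $\lambda$ held fixed during the run. The noise level is $\delta$ and the depth is $\beta>\delta$. There are three main results.
\begin{enumerate}
\item \emph{Shadowing} (Theorem \ref{thm:shadow}). Take any consistent problem and the cyclic control. Stop the orbit of relaxed projections onto the exact sets when its residuals fall below a small multiple of $\beta$, and let $L$ be its length up to then. The limit of the noisy process lies within $O(\sqrt{\beta L})$ of the stopping point, and $\beta L\to0$ as $\beta\to0$. Hence, if $\delta/\beta$ stays away from $1$, the output converges weakly to the solution that exact data would give. It converges in norm if and only if the exact orbit does.
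\item \emph{Local minimax optimality} (Theorem \ref{thm:minimax}). Adjoin to a CFP one free nonnegative variable, which does not change the exact orbit. For every problem so obtained, we determine, up to constants, the smallest error with which any estimator can recover the limit of the exact orbit, uniformly over the problems whose sets contain the given ones and lie within $\delta$ of them. Every cyclic process of our class with $\beta$ proportional to $\delta$ attains this error up to a constant.
\item \emph{Linear equations} (Theorems \ref{thm:linear} and \ref{thm:saturation}). With $\beta$ proportional to $\delta$, the processes are of optimal order under H\"older source conditions with exponent $\mu\le1/2$. For smoother solutions and cyclic control, the error is $O(\delta^{2\mu/(2\mu+1)}+\sqrt{\lambda\delta})$, and for $\lambda\le 1$ this is sharp in the worst case. So we learn exactly how much under-relaxation a smooth object requires.
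\end{enumerate}

The closest earlier work is in the theory of inverse problems. The loping Landweber--Kaczmarz method of Haltmeier, Leit\~ao and Scherzer \cite{HLS} skips an equation whose residual is below a threshold, and its linear version belongs to our class. They proved that it is a convergent regularization method, also for certain nonlinear equations. Kindermann and Leit\~ao \cite{KL} obtained rates for Kaczmarz-type methods with a priori stopping. For random control, rates with a priori stopping are in \cite{JL}, convergence under the discrepancy principle is in \cite{JJ}, and the effect of the step size on saturation is studied in \cite{JZZ}. We know of no earlier source-condition rates for the loping method, ART3 or ARM. For convex sets, De Bernardi and Miglierina \cite{DM} proved stability of alternating projections under geometric assumptions on the sets, and Reem and Censor \cite{RC} studied boundedness of perturbed products of relaxed projections.

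Several of our ingredients have known antecedents. Estimating the squared distance between two trajectories by a Hausdorff distance times a length is Moreau's device for the sweeping process \cite{Mor}. The growth of the noise like $\sqrt k$ in the linear case appears in \cite{EHNik}. The exact-data rate in Proposition \ref{prop:decay}(i) is of the kind proved in \cite{KL,BS,RZ}. Lower bounds through a modulus of continuity follow \cite{DL}.

Section \ref{sec:prel} collects facts about the exact process, and Section \ref{sec:mot} introduces the noisy processes. Section \ref{sec:comp} compares the two. Convex sets are treated in Section \ref{sec:convex} and linear equations in Section \ref{sec:linear}. Section \ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prel}

All spaces are real Hilbert spaces. For a nonempty closed convex set $C$, we write $d_C$ for the distance function, $P_C$ for the metric projection, and $C_{[\alpha]}:=\{x\mid d_C(x)\le\alpha\}$ for the enlargement of depth $\alpha\ge0$. The enlargement is closed and convex. The point $P_{C_{[\alpha]}}(x)$ is obtained by moving $x$ towards $P_C(x)$ through the distance $\max\{d_C(x)-\alpha,0\}$; see \cite[Fact 3]{BIK}. The characterization of the metric projection gives
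\begin{equation}\label{eq:proj}
\ip{x-P_C(x)}{y-P_C(x)}\le\alpha\, d_C(x)\qquad\text{for all }y\in C_{[\alpha]}.
\end{equation}

To treat sets and operator equations together, we use the split form of the feasibility problem \cite{CEKB}. For $i\in I:=\{1,\dots,m\}$, let $A_i:\HH\to\HH_i$ be linear with $\nn{A_i}\le1$, and let $Z_i\subseteq\HH_i$ be closed and convex. We assume throughout that
\[
S:=\{x\in\HH\mid A_ix\in Z_i\text{ for all }i\in I\}\ne\emptyset .
\]
The CFP is the case $A_i=\Id$. Linear equations are the case $Z_i=\{b_i\}$. A control is a sequence $\{i_k\}_{k=0}^\infty$ in $I$, and it is cyclic if $i_k=(k\bmod m)+1$.

\begin{definition}[The exact process]
Given $\lambda\in\,]0,2[$ and $x^0\in\HH$, set $u^0:=x^0$ and, with $i=i_k$,
\[
\nu^k:=A_iu^k-P_{Z_i}(A_iu^k),\qquad u^{k+1}:=u^k-\lambda A_i^*\nu^k .
\]
\end{definition}

For $z\in S$ we have $\ip{\nu^k}{A_i(u^k-z)}\ge\Vert\nu^k\Vert^2$, by \eqref{eq:proj}. Therefore
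\begin{equation}\label{eq:fejer}
\Vert u^{k+1}-z\Vert^2\le\Vert u^k-z\Vert^2-\lambda(2-\lambda)\Vert\nu^k\Vert^2 .
\end{equation}

\begin{definition}
For the cyclic control and $\eps>0$, put
\[
s_n:=\sum_{k=mn}^{mn+m-1}\Vert\nu^k\Vert,\qquad
N(\eps):=\min\{n\ge0\mid s_n\le\eps\},\qquad
L(\eps):=\lambda\sum_{n<N(\eps)}s_n .
\]
\end{definition}

Thus $N(\eps)$ is the first sweep whose total residual is at most $\eps$. For a CFP, $L(\eps)$ is the length of the polygonal path that the exact process travels before that sweep.

\begin{proposition}\label{prop:exact}
For the cyclic control, the following statements hold.
\begin{enumerate}
\item For every $n$ and every $i\in I$,
\[
d_{Z_i}(A_iu^{mn})\le2s_n,\qquad
\sum_{j\ge n}s_j^2\le\frac{m\,d_S(u^{mn})^2}{\lambda(2-\lambda)} .
\]
In particular, $N(\eps)$ is finite.
\item The sequence $\{u^k\}$ converges weakly to a point $u^\infty\in S$, and $\Vert u^\infty-z\Vert\le\Vert u^k-z\Vert$ for all $z\in S$ and all $k$.
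\item We have $\lambda\eps N(\eps)\le L(\eps)$, and $\eps L(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $k$ is the step of sweep $n$ with $i_k=i$, then
\[
d_{Z_i}(A_iu^{mn})\le\Vert\nu^k\Vert+\Vert u^k-u^{mn}\Vert\le\Vert\nu^k\Vert+\lambda\sum_{mn\le j<k}\Vert\nu^j\Vert\le2s_n .
\]
The second inequality follows from \eqref{eq:fejer} and the Cauchy--Schwarz inequality.

(ii) By (i), $d_{Z_i}(A_iu^k)\to0$ for each $i$. The functions $d_{Z_i}\circ A_i$ are weakly lower semicontinuous, so all weak cluster points lie in $S$. A Fej\'er monotone sequence with this property converges weakly \cite[Theorem 2.16]{BB}. The inequality follows from \eqref{eq:fejer} and the weak lower semicontinuity of the norm.

(iii) For $n<N(\eps)$ we have $s_n>\eps$. This gives the first claim, and also
$\eps L(\eps)\le\lambda\sum_{n\ge0}\min\{s_n^2,\eps s_n\}$. The last sum tends to $0$ by dominated convergence.
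\end{proof}

\section{Goffin Processes: Intuition and Motivation}\label{sec:mot}

The exact process cannot be run, because the sets $Z_i$ are unknown. We call nonempty closed convex sets $Y_1,\dots,Y_m$ \emph{$\delta$-data} for $Z_1,\dots,Z_m$ if the Hausdorff distance between $Y_i$ and $Z_i$ is at most $\delta$ for every $i$. The data need not be consistent. In Sections \ref{sec:comp} and \ref{sec:convex} we require slightly less, namely
\begin{equation}\label{eq:data}
Z_i\subseteq(Y_i)_{[\delta]}\quad\text{and}\quad Y_i\subseteq(Z_i)_{[2\delta]}\qquad\text{for all }i\in I .
\end{equation}
The extra room is used in the proof of Theorem \ref{thm:minimax}.

\begin{algo}[Goffin process]\label{alg}
\mbox{}

\noindent\textbf{Initialization}: Take $x^0\in\HH$, $\lambda\in\,]0,2[$, a depth $\beta>0$ and a margin $\sigma\in\,]0,1]$, with $\delta\le(1-\sigma)\beta$.

\noindent\textbf{Iterative Step}: With $i=i_k$, put $r^k:=A_ix^k-P_{Y_i}(A_ix^k)$ and $d_k:=\Vert r^k\Vert$. If $d_k\le\beta$, put $t_k:=0$ and $x^{k+1}:=x^k$. Otherwise, choose any $t_k$ with
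\begin{equation}\label{eq:step}
\lambda(d_k-\beta)\le t_k\le\min\{\lambda d_k,\ 2(d_k-\delta-\sigma\beta)\},
\end{equation}
and put $x^{k+1}:=x^k-(t_k/d_k)A_i^*r^k$.
\end{algo}

Table \ref{tab:rules} lists the known rules. The first four satisfy $\lambda(d-\beta)\le t\le\min\{\lambda d,2(d-\beta)\}$, and hence \eqref{eq:step}. For the valiant rule, write $t=\lambda(d-\beta)(1+\beta/d)$ to see this. The loping rule satisfies \eqref{eq:step} under the stronger condition $\delta\le(1-\lambda/2-\sigma)\beta$. Our $\lambda$ is the number $\tau/2$ in the definition of the valiant projector in \cite{CM}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Rule & Step $t$ at distance $d>\beta$ & Range of $\lambda$\\
\hline
Relaxed projection onto $Y_{[\beta]}$ \cite{Agm,MS} & $\lambda(d-\beta)$ & $]0,2[$\\
ART3, geometric intrepid \cite{Her,CM} & $\min\{2(d-\beta),\,d\}$ & $\lambda=1$\\
Intrepid \cite{BIK} & $\min\{(d-\beta)d/\beta,\,d\}$ & $\lambda=1$\\
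ARM, valiant \cite{Cen,CM} & $\lambda(d-\beta^2/d)$ & $]0,1]$\\
Loping \cite{HLS} & $\lambda d$ & $]0,2[$\\
\hline
\end{tabular}
\caption{Step rules covered by Algorithm \ref{alg}.}\label{tab:rules}
\end{table}

The two halves of Goffin's principle play different roles in what follows. Far from the set, the step differs from an ordinary relaxed projection by at most $\lambda\beta$. This keeps the noisy process near the exact one for as long as the exact residuals are large. Once they are small, the current exact iterate lies well inside all the enlargements. It then acts as a solution of the enlarged problem, and the noisy process can never move away from it again. The process thus carries its own stopping rule.

\section{Comparison of the Two Processes}\label{sec:comp}

In this section the control is arbitrary, and both processes use the same control, the same $\lambda$ and the same $x^0$. The first proposition is the usual Fej\'er argument at an interior point.

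\begin{proposition}\label{prop:fejer}
Assume \eqref{eq:data}, and let $z\in\HH$ satisfy $d_{Z_i}(A_iz)\le\sigma\beta/2$ for all $i\in I$. Then every Goffin process satisfies
\begin{equation}\label{eq:gfejer}
\Vert x^{k+1}-z\Vert^2\le\Vert x^k-z\Vert^2-\sigma\beta t_k .
\end{equation}
Consequently, $\{x^k\}$ converges in norm to a point $x^\infty$, and $A_ix^\infty\in(Y_i)_{[\beta]}$ for every index $i$ that is used infinitely often.
\end{proposition}

\begin{proof}
Let $t_k>0$ and $i=i_k$. Since $A_iz\in(Y_i)_{[\delta+\sigma\beta/2]}$, inequality \eqref{eq:proj} gives
$\ip{r^k}{A_i(x^k-z)}\ge d_k(d_k-\delta-\sigma\beta/2)$. Hence
\[
\Vert x^{k+1}-z\Vert^2-\Vert x^k-z\Vert^2\le t_k\bigl(t_k-2(d_k-\delta-\sigma\beta)\bigr)-\sigma\beta t_k\le-\sigma\beta t_k .
\]
Taking $z\in S$ shows that $\sum_kt_k<\infty$, so $\{x^k\}$ is a Cauchy sequence. The last claim follows from $\lambda(d_k-\beta)\le t_k\to0$.
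\end{proof}

A Goffin process can be written as
\begin{equation}\label{eq:vform}
x^{k+1}=x^k-\lambda A_{i_k}^*v^k,\qquad v^k\text{ a nonnegative multiple of }r^k,\qquad\Vert r^k-v^k\Vert\le\beta,
\end{equation}
where $\lambda\Vert v^k\Vert=t_k$. The exact process for the sets $Y_i$ also has this form, with $v^k=r^k$ and $\beta=0$. Put
\[
a_k:=\Vert v^k-\nu^k\Vert,\qquad
\Delta_k:=\frac1\lambda\Bigl(\Vert x^{k+1}-u^{k+1}\Vert^2-\Vert x^k-u^k\Vert^2\Bigr),\qquad
K:=6+\frac{8}{\sigma(2-\lambda)} .
\]

\begin{proposition}\label{prop:comp}
Assume \eqref{eq:data}.
\begin{enumerate}
\item Every process of the form \eqref{eq:vform}, with any $\beta\ge0$, satisfies
\begin{equation}\label{eq:master}
\Delta_k\le-(2-\lambda)a_k^2+2(\beta+\delta)a_k+6\delta\Vert\nu^k\Vert .
\end{equation}
\item Every Goffin process satisfies $\Delta_k\le K\beta\Vert\nu^k\Vert$.
\item If $Z_i=\{b_i\}$ and $Y_i=\{b_i^\delta\}$ with $\Vert b_i^\delta-b_i\Vert\le\delta$ for all $i$, then every Goffin process satisfies $\Delta_k\le4\beta^2/(2-\lambda)$.
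\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $k$ and write $i=i_k$, $p:=P_{Z_i}(A_iu)$ and $p':=P_{Y_i}(A_ix)$. Then
\[
A_i(x-u)=(v-\nu)+(r-v)+(p'-p).
\]
Expanding $\Vert x-u-\lambda A_i^*(v-\nu)\Vert^2$ and using $\nn{A_i}\le1$, we get
\begin{equation}\label{eq:expand}
\Delta\le-(2-\lambda)a^2-2\ip{v-\nu}{r-v}-2\ip{v-\nu}{p'-p}.
\end{equation}
By \eqref{eq:proj} and \eqref{eq:data}, $\ip v{p-p'}\le\delta\nn v$ and $\ip\nu{p'-p}\le2\delta\nn\nu$. Thus
\begin{equation}\label{eq:expand2}
\Delta\le-(2-\lambda)a^2-2\ip{v-\nu}{r-v}+2\delta\nn v+4\delta\nn\nu .
\end{equation}

(i) Insert $\nn{r-v}\le\beta$ and $\nn v\le a+\nn\nu$ in \eqref{eq:expand2}.

(ii) Recall that $\delta\le\beta$. There are two cases.

\textbf{Case 1:} $\nn\nu>\sigma\beta/2$. Maximizing the right-hand side of \eqref{eq:master} over $a$ gives
\[
\Delta\le\frac{4\beta^2}{2-\lambda}+6\beta\nn\nu\le K\beta\nn\nu .
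\]

\textbf{Case 2:} $\nn\nu\le\sigma\beta/2$. We have $\ip v{r-v}=\nn v(d-\nn v)$ and $\ip\nu{r-v}\le\beta\nn\nu$. So \eqref{eq:expand2} gives
\[
\Delta\le-(2-\lambda)a^2+2\nn v(\nn v+\delta-d)+6\beta\nn\nu .
\]
If $v\ne0$, then $2(\delta-d)\le-\lambda\nn v-2\sigma\beta$ by \eqref{eq:step}. Whether or not $v=0$, it follows that
\[
\Delta\le(2-\lambda)\bigl(\nn v^2-a^2\bigr)-2\sigma\beta\nn v+6\beta\nn\nu .
\]
Finally, $\nn v^2-a^2\le2\nn v\nn\nu\le\sigma\beta\nn v$, and so $\Delta\le6\beta\nn\nu$.

(iii) Here $\nn{p'-p}\le\beta$, and \eqref{eq:expand} gives $\Delta\le-(2-\lambda)a^2+4\beta a\le4\beta^2/(2-\lambda)$.
\end{proof}

The bound in (ii) charges nothing for the number of steps. Only the length of the exact path matters.

\section{Regularization of Convex Feasibility Problems}\label{sec:convex}

Throughout this section the control is cyclic.

\begin{theorem}\label{thm:shadow}
Assume \eqref{eq:data}, and let $\{x^k\}$ be a Goffin process.
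\begin{enumerate}
\item If $0<\eps\le\sigma\beta/4$, then
\begin{equation}\label{eq:shadow}
\Vert x^k-u^{mN(\eps)}\Vert^2\le K\beta L(\eps)\qquad\text{for all }mN(\eps)\le k\le\infty .
\end{equation}
\item Fix the exact problem, $x^0$, $\lambda$ and $\sigma$. Let $\beta\to0$ along a sequence, with any noise levels $\delta\le(1-\sigma)\beta$, any data and any admissible steps. Then
\[
x^\infty\rightharpoonup u^\infty\qquad\text{and}\qquad\Vert x^\infty-u^\infty\Vert\to\lim_{k\to\infty}\Vert u^k-u^\infty\Vert .
\]
In particular, $x^\infty\to u^\infty$ in norm if and only if $u^k\to u^\infty$ in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $N=N(\eps)$. Summing Proposition \ref{prop:comp}(ii) over $k<mN$ proves \eqref{eq:shadow} for $k=mN$. By Proposition \ref{prop:exact}(i), the point $z=u^{mN}$ satisfies $d_{Z_i}(A_iz)\le2\eps\le\sigma\beta/2$ for all $i$. So, by Proposition \ref{prop:fejer}, the distance from $x^k$ to $z$ does not increase.

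(ii) Take $\eps=\sigma\beta/4$. By (i) and Proposition \ref{prop:exact}(iii), $\Vert x^\infty-u^{mN(\eps)}\Vert\to0$. As $\eps\to0$, either $N(\eps)\to\infty$, or $N(\eps)$ is eventually equal to some $n$ with $s_n=0$, and then $u^{mn}=u^\infty$. In both cases the claims follow from Proposition \ref{prop:exact}(ii) and the monotonicity of $\Vert u^k-u^\infty\Vert$.
\end{proof}

Hundal's example \cite{Hun} shows that the exact process can fail to converge in norm. An error bound gives norm convergence with a rate. H\"older error bounds hold, for instance, for basic semi-algebraic convex sets in $\mathbb R^n$ \cite{BLY}.

\begin{corollary}\label{cor:holder}
Suppose that $d_S(x)\le c\max_id_{Z_i}(A_ix)^\gamma$ on a ball containing the exact orbit, where $\gamma\in\,]0,1]$. Then, in the setting of Theorem \ref{thm:shadow}(ii),
\[
\Vert x^\infty-u^\infty\Vert=
\begin{cases}
O(\beta^\gamma),&\text{if }\gamma<1/2,\\
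O\bigl(\sqrt{\beta\log(1/\beta)}\bigr),&\text{if }\gamma=1/2,\\
O(\sqrt\beta),&\text{if }\gamma>1/2 .
\end{cases}
\]
\end{corollary}

\begin{proof}
By Proposition \ref{prop:exact}(i) and (ii), $\Vert u^{mN(\eps)}-u^\infty\Vert\le2d_S(u^{mN(\eps)})\le2c(2\eps)^\gamma$. Since $s_n>\eps$ for $n<N(\eps)$, Proposition \ref{prop:exact}(i) also gives
\[
L(\eps)-L(2\eps)\le\frac\lambda\eps\sum_{n\ge N(2\eps)}s_n^2\le\frac{mc^2(4\eps)^{2\gamma}}{(2-\lambda)\eps}.
\]
We sum this over $\eps,2\eps,4\eps,\dots$, noting that $L$ vanishes on $[s_0,\infty[$. In the three cases, $L(\eps)$ is $O(\eps^{2\gamma-1})$, $O(\log(1/\eps))$ and $O(1)$, respectively. Now use \eqref{eq:shadow} with $\eps=\sigma\beta/4$.
\end{proof}

We next ask whether the term $\sqrt{\beta L}$ is a defect of the method or a feature of the problem. For the rest of this section, $A_i=\Id$.

\begin{definition}
The \emph{lift} of the CFP consists of the sets $\tilde Z_i:=Z_i\times[0,\infty[$ in $\HH\times\mathbb R$ and the starting point $(x^0,0)$. Let $\mathcal N_\delta$ be the class of all families $Z'=(Z_1',\dots,Z_m')$ of closed convex sets with
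\[
\tilde Z_i\subseteq Z_i'\subseteq(\tilde Z_i)_{[\delta]}\qquad\text{for all }i\in I.
\]
Let $U(Z')$ be the weak limit of the exact process for $Z'$, started at $(x^0,0)$, with the given $\lambda$. The \emph{local minimax error} is
\[
R(\delta):=\inf_\Psi\ \sup\bigl\{\Vert\Psi(Y)-U(Z')\Vert\ \big|\ Z'\in\mathcal N_\delta,\ Y\text{ is }\delta\text{-data for }Z'\bigr\},
\]
where $\Psi$ ranges over all maps from data to $\HH\times\mathbb R$.
\end{definition}

The estimator $\Psi$ need not be iterative or computable, and it may depend on the class $\mathcal N_\delta$. The exact orbit of the lift is $(u^k,0)$. We identify it with $u^k$; the functions $N$ and $L$ are unchanged. Put
\[
\Omega(\delta):=\sup_{Z'\in\mathcal N_\delta}\Vert U(Z')-u^\infty\Vert .
\]
The constant estimator $u^\infty$ has error $\Omega(\delta)$. On the other hand, $Y=\tilde Z$ is $\delta$-data for every member of $\mathcal N_\delta$, including $\tilde Z$. Therefore
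\begin{equation}\label{eq:twopoint}
\Omega(\delta)/2\le R(\delta)\le\Omega(\delta).
\end{equation}

The next proposition tilts all the sets slightly, so that every step makes a little progress in the new variable.

\begin{proposition}\label{prop:tilt}
Let $c_0:=\lambda(2-\lambda)/(60m)$. If $0<\eps\le\delta$, then $\Omega(\delta)\ge\frac\lambda8\sqrt{c_0\,\eps L(\eps)}$.
\end{proposition}

\begin{proof}
Write $N=N(\eps)$ and $L=L(\eps)$, and assume $N\ge1$, since otherwise $L=0$. Put $\eta:=c_0\eps$, $D:=\sqrt{\eta L}$ and $g:=\eta/D$. As $L\ge\lambda\eps\ge\eta$, we have $g\le1$. Define
\[
Z_i':=\bigl\{(y,\zeta)\in\HH\times\mathbb R\ \big|\ \zeta\ge0,\ d_{Z_i}(y)\le\min\{g\zeta,\eta\}\bigr\}.
\]
These sets are closed and convex, and $Z'\in\mathcal N_\eta\subseteq\mathcal N_\delta$. Let $(y^k,\zeta_k)$ be the exact process for $Z'$, and let $r^k=(r^k_y,r^k_\zeta)$ be its residuals.

\textbf{Step 1: the tilted path is long.} Apply \eqref{eq:master} to the lift, with data $Z'$, noise level $\eta$ and $\beta=0$, and sum over $k<mN$. The sum of the left-hand sides is nonnegative, so
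\[
\lambda(2-\lambda)\sum_{k<mN}a_k^2\le2\lambda\eta\sum_{k<mN}a_k+6\eta L .
\]
Put $X:=(\lambda/L)\sum_{k<mN}a_k$. The Cauchy--Schwarz inequality and $N\le L/(\lambda\eps)$ give
\[
(2-\lambda)\eps X^2/m\le\eta(2X+6).
\]
If $X>1/2$, then $2X+6<28X^2$, and hence $c_0>(2-\lambda)/(28m)$, which is false. So $X\le1/2$. Since $a_k=\Vert r^k-\nu^k\Vert$, we conclude that
\begin{equation}\label{eq:long}
\lambda\sum_{k<mN}\Vert r^k\Vert\ge L/2 .
\end{equation}

\textbf{Step 2: length forces a drift.} Each $Z_i'$ is mapped into itself when $\zeta$ is increased. Thus $r^k_\zeta\le0$, and $\zeta_k$ is nondecreasing. Let $(p,\zeta')$ be the projection computed at step $k$, so that $\zeta'\ge\zeta_k\ge0$. If $\zeta'\ge D$ at some step, then
\[
\zeta_{k+1}=\zeta_k+\lambda(\zeta'-\zeta_k)\ge\min\{1,\lambda\}D\ge\lambda D/2 .
\]

Suppose instead that $\zeta'<D$ at every step. For every $e$ with $\nn e\le1$ and every small $h>0$, the point $(p+hge,\zeta'+h)$ belongs to $Z'_{i_k}$. The characterization of the projection gives $g\Vert r^k_y\Vert+r^k_\zeta\le0$. Since $g\le1$, it follows that $-r^k_\zeta\ge g\Vert r^k\Vert/2$. By \eqref{eq:long}, $\zeta_{mN}\ge gL/4=D/4$.

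In either case, the last coordinate of $U(Z')$ is at least $\lambda D/8$. That of $u^\infty$ is $0$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Consider the lift of any consistent CFP. For $\delta>0$, put
\[
E(\delta):=\Vert u^{mN(\delta/4)}-u^\infty\Vert+\sqrt{\delta L(\delta/4)} .
\]
\begin{enumerate}
\item There is a constant $C$, depending only on $\lambda$ and $m$, such that
\[
E(\delta)/C\le R(\delta)\le C\,E(\delta).
\]
\item There is a constant $C'$, depending only on $\lambda$, $m$, $\sigma$ and $\beta/\delta$, with the following property. For every $Z'\in\mathcal N_\delta$ and all $\delta$-data for $Z'$, every Goffin process started at $(x^0,0)$ satisfies
\[
\Vert x^\infty-U(Z')\Vert\le C'R(\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:twopoint}, we may replace $R$ by $\Omega$. Let $Z_i'':=(\tilde Z_i)_{[\delta]}$. The exact process for $Z''$ is a Goffin process for $\tilde Z$, with noise level $0$, depth $\delta$ and margin $1$; it uses the first rule of Table \ref{tab:rules}. Let $K_1$ be the value of $K$ for $\sigma=1$. Since $Z''\in\mathcal N_\delta$, Theorem \ref{thm:shadow}(i) gives
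\begin{equation}\label{eq:tail}
\Vert u^{mN(\eps)}-u^\infty\Vert\le\sqrt{K_1\delta L(\eps)}+\Omega(\delta)\qquad\text{for }0<\eps\le\delta/4 .
\end{equation}

(i) Take $\eps=\delta/4$, $N=N(\eps)$ and $L=L(\eps)$. Proposition \ref{prop:tilt} and \eqref{eq:tail} show that $E(\delta)\le C\,\Omega(\delta)$.

For the converse, let $Z'\in\mathcal N_\delta$, and let $\{z^k\}$ be its exact process. Inequality \eqref{eq:master} with $\beta=0$ gives $\Delta_k\le\delta^2/(2-\lambda)+6\delta\Vert\nu^k\Vert$. Since $\lambda N\le4L/\delta$, we obtain
\[
\Vert z^{mN}-u^{mN}\Vert^2\le\Bigl(\frac{4m}{2-\lambda}+6\Bigr)\delta L .
\]
The point $u^\infty$ lies in all the sets $Z_i'$. So Proposition \ref{prop:exact}(ii), applied to $Z'$, yields
\[
\Vert U(Z')-u^\infty\Vert\le\Vert z^{mN}-u^\infty\Vert\le C\,E(\delta).
\]

(ii) If $Y$ is $\delta$-data for $Z'$, then $Y$ satisfies \eqref{eq:data} with respect to $\tilde Z$. Take $\eps:=\min\{\delta,\sigma\beta\}/4$. By \eqref{eq:shadow}, \eqref{eq:tail}, and the inequalities $K_1\le K$ and $\delta\le\beta$,
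\begin{align*}
\Vert x^\infty-U(Z')\Vert
&\le\Vert x^\infty-u^{mN(\eps)}\Vert+\Vert u^{mN(\eps)}-u^\infty\Vert+\Vert u^\infty-U(Z')\Vert\\
&\le2\sqrt{K\beta L(\eps)}+2\Omega(\delta).
\end{align*}
As $\beta/\eps=4\max\{\beta/\delta,1/\sigma\}$, Proposition \ref{prop:tilt} completes the proof.
\end{proof}

\begin{remark}
Given $\delta$-data for the original CFP, we may lift the data too, without changing the Goffin process. So $\Vert x^\infty-u^\infty\Vert\le CC'E(\delta)$ holds for every consistent CFP. Only the lower bound needs the free variable. It does need it: for a well-conditioned linear system with a unique solution, the error is $O(\delta)$.
\end{remark}

\begin{example}
In $\mathbb R^2$, let $Z_1$ be the unit disc centered at $(0,1)$ and let $Z_2$ be the lower half-plane. The error bound of Corollary \ref{cor:holder} holds with $\gamma=1/2$. For $\lambda=1$ and $x^0=(1,0)$, we have $u^{2n}=(\alpha_n,0)$ with $\alpha_{n+1}=\alpha_n/\sqrt{1+\alpha_n^2}$. Thus $\alpha_n^2=1/(n+1)$ and $s_n=\alpha_n^2/\sqrt{1+\alpha_n^2}$, so $L(\eps)$ is of order $\log(1/\eps)$. For the lift of this problem, $R(\delta)$ is of order $\sqrt{\delta\log(1/\delta)}$. Hence no estimator avoids the logarithm of Corollary \ref{cor:holder}.
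\end{example}

\section{Linear Equations}\label{sec:linear}

Now let $Z_i=\{b_i\}$ and $Y_i=\{b_i^\delta\}$, with $\Vert b_i^\delta-b_i\Vert\le\delta$. Let $x^\dagger:=P_S(x^0)$. Define $A:\HH\to\HH_1\times\dots\times\HH_m$ by $Ax:=(A_ix)_{i\in I}$, and put $B:=A^*A$, so that $\nn B\le m$. The ranges of these operators need not be closed. The H\"older source condition with exponent $\mu>0$ and radius $\rho>0$ is
\begin{equation}\label{eq:source}
x^0-x^\dagger=B^\mu\xi,\qquad\nn\xi\le\rho .
\end{equation}
Under \eqref{eq:source}, the optimal order of the error is $\rho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$; see \cite[Section 3.2]{EHN}.

In this section, $C$ denotes constants that depend only on $m$, on $\mu$ where it occurs, and on an upper bound $\bar\lambda<2$ for $\lambda$. They remain bounded as $\lambda\to0$. By \emph{random control} we mean that the indices $i_k$ are independent and uniformly distributed on $I$; the steps $t_k$ are then assumed to be measurable.

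We have $u^k-x^\dagger=\Pi_k(x^0-x^\dagger)$, where
\[
\Pi_k:=(\Id-\lambda A_{i_{k-1}}^*A_{i_{k-1}})\cdots(\Id-\lambda A_{i_0}^*A_{i_0}),\qquad\nn{\Pi_k}\le1 .
\]
Propositions \ref{prop:fejer} and \ref{prop:comp}(iii) give, for every control and every $N\ge0$,
\begin{equation}\label{eq:oracle}
\Vert x^k-x^\dagger\Vert\le\Vert\Pi_{mN}(x^0-x^\dagger)\Vert+2\beta\sqrt{\frac{m\lambda N}{2-\lambda}}\qquad\text{for all }mN\le k\le\infty .
\end{equation}
This is the usual bound for an iteration that is stopped after $N$ sweeps. Here it holds for all $N$ at once, and no iteration has to be stopped.

For the cyclic control, write $G:=\Pi_m$, so that $\Pi_{mN}=G^N$.

\begin{proposition}\label{prop:decay}
The following estimates hold.
\begin{enumerate}
\item For the cyclic control, $\Vert G^NA^*\Vert\le C(1+\lambda N)^{-1/2}$.
\item For the random control, $\mathbb E\Vert\Pi_{mN}A^*w\Vert^2\le C(1+\lambda N)^{-1}\nn w^2$ for all $w$.
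\item For the cyclic control, if $\mu>1/2$ and $T:=\lambda N\ge1$, then $\Vert G^NB^\mu\Vert\le C(T^{-\mu}+\lambda T^{-1/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\nn A\le\sqrt m$, it is enough to prove (i) and (ii) for $N\ge1$, with $\lambda N$ in place of $1+\lambda N$.

(i) We pair an orbit of $G$ with an orbit of $G^*$, a device from the theory of square functions for Ritt operators \cite{LM}. Let $J$ be the block matrix with entries $A_iA_j^*$ for $j<i$ and $0$ otherwise. Then $\nn J\le m$ and $J^m=0$. Put $\Lambda:=1+\lambda\nn J$.

Let $f(x):=(A_i\Pi_{i-1}x)_{i\in I}$ be the vector of residuals met during one sweep from $x$. Then
\begin{equation}\label{eq:sweep}
x-Gx=\lambda A^*f(x),\qquad Ax=(\Id+\lambda J)f(x),\qquad\lambda(2-\lambda)\nn{f(x)}^2\le\nn x^2-\nn{Gx}^2 .
\end{equation}
The adjoint $G^*$ is the sweep in reverse order. It satisfies the same relations, with its own residual vector $f_*$ and with $J^*$ in place of $J$. Hence
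\[
|\ip{(\Id-G)x}{y}|=\lambda|\ip{f(x)}{Ay}|\le\lambda\Lambda\nn{f(x)}\nn{f_*(y)} .
\]
By this estimate, the Cauchy--Schwarz inequality, and telescoping in \eqref{eq:sweep},
\[
(N+1)\bigl|\ip{(\Id-G)G^Nx}{y}\bigr|=\Bigl|\sum_{j=0}^N\ip{(\Id-G)G^jx}{(G^*)^{N-j}y}\Bigr|\le\frac{\Lambda}{2-\lambda}\nn x\nn y .
\]
So $(\Id-G)G^N$ and its adjoint have norm at most $\Lambda/((2-\lambda)(N+1))$. For $y':=(G^*)^Ny$ we get
\[
\lambda(2-\lambda)\nn{f_*(y')}^2\le\nn{y'}^2-\nn{G^*y'}^2\le2\ip{y'}{(\Id-G^*)y'}\le\frac{2\Lambda\nn y^2}{(2-\lambda)(N+1)} .
\]
Since $\nn{Ay'}\le\Lambda\nn{f_*(y')}$, it follows that
\[
\Vert G^NA^*\Vert^2=\Vert A(G^*)^N\Vert^2\le\frac{2\Lambda^3}{\lambda(2-\lambda)^2(N+1)} .
\]

(ii) Let $e^k:=\Pi_kA^*w$ and $w^0:=w$. Obtain $w^{k+1}$ from $w^k$ by subtracting $\lambda A_{i_k}e^k$ from its block $i_k$. Then $e^k=A^*w^k$ for all $k$. Conditionally on $i_0,\dots,i_{k-1}$,
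\begin{align*}
\mathbb E\Vert w^{k+1}\Vert^2&=\Vert w^k\Vert^2-\frac{2\lambda}m\Vert e^k\Vert^2+\frac{\lambda^2}m\Vert Ae^k\Vert^2,\\
\mathbb E\Vert e^{k+1}\Vert^2&\le\Vert e^k\Vert^2-\frac{\lambda(2-\lambda)}m\Vert Ae^k\Vert^2 .
\end{align*}
Add $\lambda/(2-\lambda)$ times the second line to the first, take expectations and sum over $k$. This gives
\[
\frac{2\lambda}m\sum_{k\ge0}\mathbb E\Vert e^k\Vert^2\le\Bigl(1+\frac{\lambda m}{2-\lambda}\Bigr)\nn w^2 .
\]
The terms of the series are nonincreasing, and (ii) follows.

(iii) Let $F:=\exp(-\lambda B)$ and $\varphi(s):=(e^{-s}-1+s)/s^2$, which lies in $[0,1/2]$ for $s\ge0$. By \eqref{eq:sweep}, $G=\Id-\lambda A^*(\Id+\lambda J)^{-1}A$. Hence
\[
G-F=\lambda^2A^*MA,\qquad M:=J(\Id+\lambda J)^{-1}-AA^*\varphi(\lambda AA^*),
\]
and $\nn M\le C$ because $J$ is nilpotent. The spectral theorem gives
\[
\Vert F^NB^\mu\Vert\le CT^{-\mu},\qquad\Vert AF^jB^\mu\Vert\le C(1+\lambda j)^{-\mu-1/2}.
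\]
From $G^N-F^N=\sum_{j<N}G^{N-1-j}(G-F)F^j$ and (i), we obtain
\[
\Vert G^NB^\mu\Vert\le CT^{-\mu}+C\lambda^2\sum_{j<N}\bigl(1+\lambda(N-1-j)\bigr)^{-1/2}(1+\lambda j)^{-\mu-1/2}.
\]
Note that $1+\lambda(N-1)/2\ge T/2$. The terms with $j\le(N-1)/2$ contribute at most $C\lambda T^{-1/2}$, since $\lambda\sum_{j\ge0}(1+\lambda j)^{-\mu-1/2}\le C$. The other terms contribute at most $C\lambda T^{-\mu}$, since $\lambda\sum_{j<N}(1+\lambda j)^{-1/2}\le C\sqrt T$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $x^\infty$ be the limit of a Goffin process. Let $\mathcal E:=\Vert x^\infty-x^\dagger\Vert$ for the cyclic control, and $\mathcal E:=(\mathbb E\Vert x^\infty-x^\dagger\Vert^2)^{1/2}$ for the random control.
\begin{enumerate}
\item For both controls, $\mathcal E\le\inf_w\bigl\{\Vert x^0-x^\dagger-A^*w\Vert+C\sqrt{\beta\nn w}\bigr\}$.
\item For both controls, if \eqref{eq:source} holds with $\mu\le1/2$, then $\mathcal E\le C\rho^{1/(2\mu+1)}\beta^{2\mu/(2\mu+1)}$.
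\item For the cyclic control, if \eqref{eq:source} holds with $\mu>1/2$, then
\begin{equation}\label{eq:law}
\mathcal E\le C\Bigl(\rho^{1/(2\mu+1)}\beta^{2\mu/(2\mu+1)}+\sqrt{\lambda\rho\beta}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For $T\ge1$, the integer $N=\lceil T/\lambda\rceil$ satisfies $T\le\lambda N\le3T$. We use \eqref{eq:oracle} with this $N$, or with $N=0$.

(i) If $\nn w\le\beta$, take $N=0$ and note that $\nn{A^*w}\le\sqrt{m\beta\nn w}$. Otherwise take $T=\nn w/\beta$. Proposition \ref{prop:decay}(i) or (ii) then gives
\[
\mathcal E\le\Vert x^0-x^\dagger-A^*w\Vert+C\nn wT^{-1/2}+C\beta T^{1/2},
\]
which is the claim.

(ii) Let $s:=(\beta/\rho)^{2/(2\mu+1)}$, and let $\xi_s$ be the spectral component of $\xi$, with respect to $B$, that belongs to $]s,\infty[$. For $w:=AB^{\mu-1}\xi_s$ we have $\nn w\le\rho s^{\mu-1/2}$ and $\Vert B^\mu\xi-A^*w\Vert\le\rho s^\mu$. As $\beta=\rho s^{\mu+1/2}$, part (i) gives $\mathcal E\le C\rho s^\mu$.

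(iii) If $\beta\ge\rho$, take $N=0$ and use $\Vert x^0-x^\dagger\Vert\le m^\mu\rho$. Otherwise, Proposition \ref{prop:decay}(iii) gives
\[
\mathcal E\le C\bigl(\rho T^{-\mu}+\lambda\rho T^{-1/2}+\beta T^{1/2}\bigr)\qquad\text{for all }T\ge1 .
\]
Choose $T=\max\{(\rho/\beta)^{2/(2\mu+1)},\lambda\rho/\beta\}$.
\end{proof}

\begin{remark}
The process uses neither $\mu$ nor $\rho$. The proof shows that the bound in (ii) already holds for every iterate after $\lceil\lambda^{-1}(\rho/\beta)^{2/(2\mu+1)}\rceil$ sweeps. For fixed $\lambda$ and $\beta$ proportional to $\delta$, this is the order of the classical iteration count for Landweber's method \cite[Section 6.1]{EHN}.
\end{remark}

The second term of \eqref{eq:law} cannot be removed. Two nearly parallel lines in the plane already produce it.

\begin{theorem}\label{thm:saturation}
Let $m=2$, $\lambda\le1$, $\mu>1/2$ and $0<\delta<\beta\le\rho$, and let the control be cyclic. There exist a system satisfying \eqref{eq:source}, and $\delta$-data for it, such that every Goffin process has
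\[
\Vert x^\infty-x^\dagger\Vert\ge c\Bigl(\rho^{1/(2\mu+1)}\beta^{2\mu/(2\mu+1)}+\sqrt{\lambda\rho\beta}\Bigr),
\]
where $c>0$ depends only on $\mu$, $\sigma$ and $\beta/\delta$.
\end{theorem}

\begin{proof}
It suffices to attain the larger of the two terms, up to a constant.

\textbf{The first term.} Let $\HH=\mathbb R$, $A_1=(\delta/\rho)^{1/(2\mu+1)}$ and $A_2=0$. Take $x^0=0$, $x^\dagger=\rho A_1^{2\mu}$ and $b_1^\delta=b_2^\delta=0$. These are $\delta$-data, because $A_1x^\dagger=\delta$. The process does not move, and its error is $\rho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$.

\textbf{The second term.} Put $\Gamma:=\log(4\rho/(\sigma\beta))\ge1$. If $\lambda\rho<20000\,\beta\Gamma/\sigma$, then $\sqrt{\lambda\rho\beta}$ is at most a constant, depending on $\mu$ and $\sigma$, times the first term. So assume that
\begin{equation}\label{eq:regime}
\lambda\rho\ge20000\,\beta\Gamma/\sigma .
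\end{equation}
Put $\eta:=\sqrt{\sigma\beta/(24\lambda\rho)}$, $\kappa:=\sqrt{1-\eta^2}$ and $n:=\lceil2\Gamma/\lambda\rceil$. Then $\lambda n\le3\Gamma$, and \eqref{eq:regime} implies
\[
\kappa^2\ge1/2,\qquad\lambda\eta^2n\le1/64,\qquad\beta\le\rho/5 .
\]
In $\HH=\mathbb R^2$, let $A_1$ and $A_2$ be the unit rows $(\kappa,\eta)$ and $(\kappa,-\eta)$. Take exact data $b_1=b_2=0$ and $x^0=(\rho,0)$, so that $x^\dagger=0$. Since $B=\mathrm{diag}(2\kappa^2,2\eta^2)$ and $2\kappa^2\ge1$, condition \eqref{eq:source} holds.

Write $u^k=(p_k,q_k)$ and $Q:=\max_{k\le n}|q_k|$. The exact residual is $\nu^k=\kappa p_k+(-1)^k\eta q_k$, and
\[
p_{k+1}=p_k-\lambda\kappa\nu^k,\qquad q_{k+1}=q_k-(-1)^k\lambda\eta\nu^k .
\]
The first recurrence gives $|p_n|\le(1-\lambda\kappa^2)^n\rho+\eta Q/\kappa$. By the choice of $n$,
\begin{equation}\label{eq:res}
|A_iu^n|\le\sigma\beta/4+2\eta Q\qquad\text{for }i=1,2 .
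\end{equation}

Next, with $\theta:=1-\lambda(\kappa^2-\eta^2)\in[0,1]$, the two recurrences give $\nu^{k+1}=\theta\nu^k-2(-1)^k\eta q_k$. Multiply this by $(-1)^{k+1}$, sum over $k<j$, and use $q_j=-\lambda\eta\sum_{k<j}(-1)^k\nu^k$. The result is
\begin{equation}\label{eq:q}
(1+\theta)q_j=-\lambda\eta\Bigl(\nu^0-(-1)^j\nu^j+2\eta\sum_{k<j}q_k\Bigr).
\end{equation}
Since $|\nu^k|\le\Vert u^k\Vert\le\rho$, this yields $Q\le2\lambda\eta\rho+Q/32$, and so $Q\le3\lambda\eta\rho$. Then \eqref{eq:res} becomes $|A_iu^n|\le\sigma\beta/2$.

In \eqref{eq:q} with $j=n$, we have $\nu^0=\kappa\rho\ge0.7\rho$, $|\nu^n|\le0.1\rho$ and $2\eta nQ\le0.1\rho$. Hence
\[
\Vert u^n\Vert\ge|q_n|\ge\lambda\eta\rho/4\ge\sqrt{\sigma\lambda\rho\beta}/20 .
\]
Finally, apply Proposition \ref{prop:fejer} with $z=u^n$, then Proposition \ref{prop:comp}(iii), and then \eqref{eq:regime}:
\[
\Vert x^\infty-u^n\Vert\le\Vert x^n-u^n\Vert\le2\beta\sqrt{3\Gamma}\le\sqrt{\sigma\lambda\rho\beta}/40 .
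\]
Thus $\Vert x^\infty-x^\dagger\Vert\ge\sqrt{\sigma\lambda\rho\beta}/40$.
\end{proof}

Let $\beta$ be proportional to $\delta$, and let $\mu>1/2$, $\lambda\le1$ and $m=2$. By Theorems \ref{thm:linear} and \ref{thm:saturation}, a cyclic Goffin process has optimal order, uniformly over all systems, if and only if
\[
\lambda=O\bigl((\delta/\rho)^{(2\mu-1)/(2\mu+1)}\bigr).
\]
This condition is sufficient for every $m$. With a fixed $\lambda$, the worst-case order is $\sqrt\delta$, however smooth the solution is.

\section{Conclusions}\label{sec:concl}

Table \ref{tab:sum} lists the error bounds, for $\beta$ proportional to $\delta$. They show what is gained by Goffin's principle. A process that uses it reproduces what ordinary projections would do with exact data, and it halts near the right place without being told when. The five rules of Table \ref{tab:rules} differ in their behavior near the enlargement, but they obey the same bounds. What matters for the worst-case order is the depth, and the relaxation that is applied far from the sets.

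\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Problem & Control & Error & Lower bound holds for\\
\hline
Any consistent CFP & cyclic & $E(\delta)$ & all estimators, on the lift\\
Linear, $\mu\le1/2$ & cyclic, random & $\delta^{2\mu/(2\mu+1)}$ & all estimators, worst case\\
Linear, $\mu>1/2$ & cyclic & $\delta^{2\mu/(2\mu+1)}+\sqrt{\lambda\delta}$ & Goffin processes, $\lambda\le1$, worst case\\
\hline
\end{tabular}
\caption{Error bounds for Goffin processes, up to constants.}\label{tab:sum}
\end{table}

We have assumed that a bound on the noise is known and that $\lambda$ stays fixed during a run, whereas the valiant projection method of \cite{CM} allows it to vary. We have not determined the best dependence of the constants on $m$. Varying relaxations, and a local minimax theorem without the free variable, are left open.

\end{document}
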